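# Range Bounds for Convex Classes and Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Range-Restricted Covering Numbers · 3 New Bound through the Empirical Range · 4 Kernelizing the Bound · 5 Conclusion · A Counting Shattered Sets · B Removing the Subsamples · C Covering in Feature Space

## Abstract

We prove a margin bound whose capacity term counts only those functions whose outputs on the training set are about as small as the outputs of the selected classifier. The bound holds for every convex symmetric class, in any dimension, and for every distribution. It is computed from the training set alone. For kernel machines it gives the logarithm of a ratio of two Gram determinants, one at the scale of the margin and one at the scale of the output range. For moderate ranges we prove a matching lower bound for every spectral decay. The result corrects and strengthens the Range Bound of Hochreiter, Mohr, and Obermayer.

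## 1 Introduction

Generalization bounds for support vector machines (SVMs) compare the margin of a classifier with the capacity of a function class (Vapnik, 1998). However, much of this capacity may come from functions whose outputs on the data are far larger than those of the classifier. May these functions be ignored?

This idea underlies the Range Bound in (Hochreiter et al., 2006, Theorem 1). That bound depends on the ratio of the largest training output $m$ to the margin $\gamma$, and it motivates the sphered SVM. Its proof treats a function that is small on the training set as if it were small on the whole domain, and in Section 2.2 we show that the printed statement fails. The same ratio drives the relative margin machine of (Shivaswamy and Jebara, 2010), for which Rademacher bounds of order $L^{-1/2}$ in the sample size $L$ were given.

Bounds that ignore the range are now tight in their own parameters. For data in the unit ball, the worst classifier with margin $\gamma$ has error of order $\ln(e\gamma^2L)/(\gamma^2L)$ (Larsen and Schalburg, 2025). In dimension $N\ge2$, the worst consistent classifier has error of order $N\ln(L/N)/L$ (Kontorovich and Larsen, 2026). For the maximal margin solution alone, a sharp radius-margin bound is given in (Hanneke and Kontorovich, 2026). For general classes, uniform convergence at the optimal scale and rate is shown in (Alon et al., 2026), and bounds with capacities measured on the training set are given in (Antos et al., 2002). Both use the capacity of the whole class.

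We improve on this work in two respects. First, we prove a range bound for all convex symmetric classes. Its capacity is a local entropy in the supremum norm. Local entropies go back to (Le Cam, 1973) and were used for binary classes in (Zhivotovskiy and Hanneke, 2018). The difficulty here is that the localization is known only on the training set, while new outputs may be arbitrarily large. Secondly, we determine how much the range helps a kernel machine. For exponentially decaying spectra it can save a factor $\ln L$ over every bound that uses only margin and spectrum.

## 2 Range-Restricted Covering Numbers

### 2.1 New Capacity Measure

The training set $X$ consists of $L$ pairs $(x^i,y_i)$ drawn i.i.d. from a distribution $P$ on $\mathcal X\times\{\pm1\}$. Subsets of a sample are sets of positions, so repeated points are allowed. Let $\mathcal F$ be a convex class of real functions on $\mathcal X$ which is symmetric, i.e. $\mathcal F=-\mathcal F$. Examples are the linear functions with weights in the unit ball of any norm, with or without a free offset. We make the usual measurability assumptions. The letters $C,c$ denote positive absolute constants, which may change from line to line.

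The generalization error, the margin error, and the output range on a sample $V$ are

$$\mathrm{er}(f)=P\{yf(x)\le0\},\qquad \widehat{\mathrm{er}}_\gamma(f)=\frac{|\{i: y_if(x^i)<\gamma\}|}{L},\qquad m(f,V)=\max_{x\in V}|f(x)| .$$

Distances on $V$ are measured in the supremum norm. Let $\mathcal N(\epsilon,\mathcal A,V)$ be the least number of open $\epsilon$-balls in $\mathbb R^V$ that cover the restrictions of a class $\mathcal A$. Let $\mathcal M(\epsilon,\mathcal A,V)$ be the largest size of an $\epsilon$-separated subset, i.e. one with pairwise distances at least $\epsilon$. Then $\mathcal M(2\epsilon)\le\mathcal N(\epsilon)\le\mathcal M(\epsilon)$. We define

$$\mathcal F_a(V)=\{g\in\mathcal F: m(g,V)\le a\},\qquad H_{\mathcal F}(\epsilon,a,X)=\max_{V\subseteq X}\ \ln\mathcal N(\epsilon,\mathcal F_a(V),V). \tag{1}$$

The maximum over subsamples can be dropped at the price of a smaller radius, as shown in Appendix B.

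**Proposition 1** *For $0<\gamma\le m$,*

$$H_{\mathcal F}\big(\tfrac\gamma2,m+3\gamma,X\big)\ \le\ \ln\mathcal N\big(\tfrac{\gamma}{128},\mathcal F_m(X),X\big)\ \le\ \ln\frac{\mathcal N(\gamma/512,\mathcal F,X)}{\mathcal N(3m,\mathcal F,X)},$$

*where the second inequality assumes that $\mathcal F$ is bounded on $X$.*

The numerator is the classical capacity. The denominator removes the part of it that lies at scales above the range.

### 2.2 The Earlier Range Bound

For linear classifiers that separate $X$ with margin $\gamma$ and have range $m$, the bound in (Hochreiter et al., 2006) is

$$\frac4L\left(\log_2\mathbb E\,\mathcal N\Big(\frac{\gamma}{2m+4\gamma},\mathcal F_{[0,1]},2L\Big)+\log_2\Big(\Big(\frac m\gamma+2\Big)\frac{8L}\delta\Big)\right). \tag{2}$$

Here $\mathcal F_{[0,1]}$ consists of the linear functions that map $\mathcal X$ to $[0,1]$, and it is covered on $2L$ random points. We allow an offset, which only enlarges (2).

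Let $\mathcal X$ be the unit ball of $\mathbb R^{2L}$, let $y$ be a random sign, and let $x=ye_j$ with $j$ uniform. Put $w_j=1$ if $j$ occurs in the training set and $w_j=-1$ otherwise. Then $m=\gamma$ and the error is at least $1/2$. But all members of $\mathcal F_{[0,1]}$ have weight norm at most $1/2$ and offset in $[0,1]$. By (18) below, (2) is $O(\ln(L/\delta)/L)$. A valid range bound must therefore refer to the class from which the classifier is taken, as (1) does.

## 3 New Bound through the Empirical Range

**Theorem 1 (Empirical Range Bound)** *Let $\mathcal F$ be convex and symmetric, let $P$ be arbitrary, and let $0<\delta<1$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and all $0<\gamma\le m:=m(f,X)$,*

$$P\{|f(x)|\ge m+3\gamma\}\le C\Delta, \tag{3}$$

$$\mathrm{er}(f)\ \le\ \widehat{\mathrm{er}}_\gamma(f)+C\sqrt{\widehat{\mathrm{er}}_\gamma(f)\,\Delta}+C\Delta, \tag{4}$$

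*where*

$$\Delta=\frac{H_{\mathcal F}(\gamma/2,\,m+3\gamma,\,X)+\ln(1/\delta)}{L}.$$

**Proof.**

Step 1 transfers the observed capacity to ghost samples. Step 2 shows that moderate violations of the range are rare compared with gross violations. Step 3 shows that gross violations fill only a small part of any fixed set. Step 4 is the central one. By convexity, Step 2 forces the gross violations of all functions into nearly the same set, and doubling the sample then shrinks this set. Step 5 bounds the classification error, and Step 6 makes the bound uniform in its parameters.

**Step 1: Capacity on ghost samples.**

Fix a convex symmetric class $\mathcal G$ and numbers $\rho,t\ge1$. Call a sample $V$ *simple* if $H_{\mathcal G}(1/2,\rho+2,V)\le t$. Subsamples of simple samples are simple. In Steps 1 to 5 we assume

$$\Pr\{X\text{ is simple}\}\ge e^{-t}. \tag{5}$$

This assumption remains true if $t$ is increased.

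We use the following inequality (Talagrand, 1995, Theorem 3.1.1). For a set $T$ in a product probability space, let $d(z)=\min_{u,v\in T}|\{i:z_i\notin\{u_i,v_i\}\}|$. Then $\mathbb E\,2^{d}\le\Pr(T)^{-2}$.

Let $U$ be an i.i.d. sample of at most $2L$ points. Extend it to $2L$ points and apply the inequality to both halves, with $T$ the set of simple samples. We obtain a partition

$$U=U_0\cup U_1\cup\dots\cup U_4,\qquad U_1,\dots,U_4\text{ simple},\qquad \mathbb E\,2^{|U_0|}\le e^{4t}. \tag{6}$$

Next we enlarge the range. Let $V$ be simple and $a=\rho+2\ge3$. Suppose that $\mathcal A\subseteq\mathcal G$ lies in a ball of radius $3^ja$ on $V$, where $j\ge0$, and fix $g_0\in\mathcal A$. Then $(g-g_0)/(2\cdot3^j)\in\mathcal G_a(V)$ for all $g\in\mathcal A$. So $\mathcal A$ is covered by at most $e^t$ open balls of radius $3^j\le3^{j-1}a$. Using this for $j=4,3,2,1,0$ gives

$$\mathcal N(1,\mathcal G_{81\rho}(V),V)\le e^{5t}. \tag{7}$$

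Consequently there are families $\mathcal A_1,\mathcal A_2$ of subsets of $U$, determined by $U$, with these properties:

(a) Each $g\in\mathcal G_{81\rho}(U)$ has a set $A\in\mathcal A_1$ with $\{|g|\ge\rho+2\}\subseteq A\subseteq\{|g|>\rho\}$ on $U$, and $\mathbb E|\mathcal A_1|\le e^{24t}$.

(b) Each $g\in\mathcal G_{\rho+2}(U)$ has a set $A\in\mathcal A_2$ with $\{yg\le0\}\subseteq A\subseteq\{yg<1\}$ on $U$, and $\mathbb E|\mathcal A_2|\le e^{8t}$.

For (a), use on each simple part the sets $\{|v|\ge\rho+1\}$, where $v$ is a center of the cover (7). For (b), use the sets $\{yv<1/2\}$, where $v$ is a center of a smallest $1/2$-cover. On $U_0$ allow all subsets.

**Step 2: Moderate violations of the range.**

Write

$$\alpha(g)=P\{\rho+2\le|g|\le81\rho\},\qquad\beta(g)=P\{|g|>81\rho\}.$$

Let $S$ be an i.i.d. sample of size $n\le L$. We claim that, with probability at least $1-e^{-t}$,

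$$\alpha(g)\le\frac{\beta(g)}{26}+\frac{1300\,t}{n}\qquad\text{for all }g\in\mathcal G_\rho(S). \tag{8}$$

We may assume $n\ge26$. Draw a ghost sample $S'$ of size $n'=\lfloor n/26\rfloor\ge n/52$. Let $U$ consist of $n'$ blocks, each with 26 points of $S$ and one point of $S'$. Equivalently, draw $U$ first and then select the ghost point of each block uniformly at random. For fixed $A\subseteq U$, this selection gives $\Pr\{A\subseteq S'\}\le27^{-|A|}$.

Let $\phi$ equal $1$ on $[0,\rho+2)$, equal $27$ on $[\rho+2,81\rho]$, and vanish above $81\rho$. If $g\in\mathcal G_\rho(S)$ and $\prod_{x\in S'}\phi(|g(x)|)\neq0$, then (a) applies to $g$, and its set $A$ lies in $S'$. Hence

$$\sup_{g\in\mathcal G_\rho(S)}\ \prod_{x\in S'}\phi(|g(x)|)\ \le\ \sum_{A\in\mathcal A_1}27^{|A|}\,\mathbf 1\{A\subseteq S'\}.$$

The right side has expectation at most $e^{24t}$. Moving the expectation over $S'$ inside the supremum yields

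$$\mathbb E\sup_{g\in\mathcal G_\rho(S)}\big(1+26\alpha(g)-\beta(g)\big)^{n'}\le e^{24t}.$$

Markov's inequality and $\ln(1+z)\ge z/26$ for $0\le z\le26$ now give (8).

**Step 3: Gross violations inside a fixed set.**

Fix $D\subseteq\mathcal X$. We claim that, with probability at least $1-2e^{-t}$,

$$P(D\cap\{|g|>81\rho\})\le\frac{P(D)}{16}+\frac{Ct}{n}\qquad\text{for all }g\in\mathcal G_\rho(S). \tag{9}$$

Now let $S'$ have size $n$, and let $U=S\cup S'$. Each $g\in\mathcal G$ labels a point $x$ of $U$ by $0$ if $g(x)\le\rho$, by $1$ if $x\in D$ and $g(x)>81\rho$, and by $*$ otherwise. A subset of $U$ is *shattered* if all its $0/1$ patterns occur. Shattered sets lie in $D$.

Let $V$ be shattered and simple. For $T\subseteq V$, let $g_T$ have label $1$ on $T$ and label $0$ on $V\setminus T$. Then $(g_T-g_{V\setminus T})/2\in\mathcal G$ is at least $1$ on $T$ and at most $-1$ on $V\setminus T$. The convex hull of these vectors contains $[-1,1]^V$, because its support function is at least $\|\cdot\|_1$. Thus all vectors of $\{-1,0,1\}^V$ are restrictions of members of $\mathcal G_{\rho+2}(V)$. So $3^{|V|}\le e^t$ and $|V|\le t$.

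By (6), every shattered set has at most $4t$ points outside $U_0$. With $\theta=1/150$, the number of shattered sets is therefore at most

$$2^{|U_0|}\,\theta^{-4t}\sum_{V\subseteq U\cap D}\theta^{|V|}\ \le\ 2^{|U_0|}\,\theta^{-4t}e^{\theta|U\cap D|}.$$

Swap the paired points of $S$ and $S'$ at random and apply Lemma 1 of Appendix A. This gives

$$\mathbb E\Big[e^{-\theta|U\cap D|}\sup_{g\in\mathcal G_\rho(S)}2^{|S'\cap D\cap\{g>81\rho\}|}\Big]\le(e/\theta)^{4t}.$$

Let $p=\sup_{g\in\mathcal G_\rho(S)}P(D\cap\{g>81\rho\})$. By Jensen's inequality in $S'$ and Markov's inequality in $S$, with probability at least $1-e^{-t}$,

$$np\ln2\le\theta|S\cap D|+\theta nP(D)+Ct .$$

Since $\mathbb Ee^{|S\cap D|}\le e^{2nP(D)}$, we also have $|S\cap D|\le2nP(D)+t$ with probability at least $1-e^{-t}$. By symmetry of $\mathcal G$, the left side of (9) is at most $2p$. As $6\theta/\ln2<1/16$, the claim follows.

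**Step 4: A common set for all gross violations.**

Let $u(S)=\sup\{\beta(g):g\in\mathcal G_\rho(S)\}$, and suppose that (8) holds. Choose $g_0\in\mathcal G_\rho(S)$ with $\beta(g_0)\ge\frac{15}{16}u(S)$, and put $D=\{|g_0|>81\rho\}$.

Take any $g\in\mathcal G_\rho(S)$, and put $D'=D\cup\{|g|>81\rho\}$. The functions $g_\lambda=(1-\lambda)g_0+\lambda g$ with $0\le\lambda\le1$ belong to $\mathcal G_\rho(S)$. Fix $x\in D'$. If $|g_\lambda(x)|<3\rho$ for some $\lambda$, then $|g(x)-g_0(x)|\ge78\rho$. Hence such $\lambda$ form an interval of length at most $6/78=1/13$. Using $\rho+2\le3\rho$ and (8),

$$\frac{12}{13}P(D')\le\int_0^1\big(\alpha(g_\lambda)+\beta(g_\lambda)\big)\,d\lambda\le\frac{27}{26}u(S)+\frac{Ct}n .$$

So $P(D')\le\frac98u(S)+Ct/n$. Subtracting $P(D)$ gives

$$P(\{|g|>81\rho\}\setminus D)\le\frac3{16}u(S)+\frac{Ct}n\qquad\text{for all }g\in\mathcal G_\rho(S). \tag{10}$$

Let $J=\lfloor\log_2L\rfloor$, and let $S_j$ consist of the first $2^j$ training points. For $j<J$ we use $t_j=t+J-j$ in place of $t$. Apply (10) to $S_j$. Conditionally on $S_j$, apply (9) to the resulting set $D$ and the fresh points $S_{j+1}\setminus S_j$. Since $P(D)\le u(S_j)$, with probability at least $1-3e^{-t_j}$,

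$$u(S_{j+1})\le\tfrac14u(S_j)+Ct_j2^{-j}.$$

The failure probabilities sum to at most $2e^{-t}$. Solving the recursion gives

$$u(X)\le u(S_J)\le4^{-J}+C2^{-J}\sum_{i\ge1}2^{-i}(t+i)\le Ct/L.$$

Finally we apply (8) to $X$. There is thus an absolute constant $C_1$ such that, with probability at least $1-3e^{-t}$,

$$P\{|g|\ge\rho+2\}\le C_1t/L\qquad\text{for all }g\in\mathcal G_\rho(X). \tag{11}$$

**Step 5: The classification error.**

Put $\tau=(2C_1+9)t$ and $k(g)=L\,\widehat{\mathrm{er}}_1(g)$. Consider the statement

$$L\,\mathrm{er}(g)\le k(g)+2\sqrt{\tau k(g)}+2\tau+C_1t+1\qquad\text{for all }g\in\mathcal G_\rho(X). \tag{12}$$

We claim that the probability that (11) holds and (12) fails is at most $2e^{-t}$. We may assume $C_1t/L\le1/2$, since otherwise (12) is trivial.

Let $X'$ be a ghost sample of size $L$, and let $k'(g)$ count its points with $yg(x)\le0$. Let $\mathcal E$ be the event that some $g\in\mathcal G_{\rho+2}(X\cup X')$ satisfies $k'-k>\sqrt{2\tau(k+k')}$. The quotient $(k'-k)/\sqrt{k+k'}$ increases in $k'$ and decreases in $k$. So by (b), on $\mathcal E$ some $A\in\mathcal A_2$ satisfies

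$$|A\cap X'|-|A\cap X|>\sqrt{2\tau|A|}.$$

Under random swaps of paired points, the left side is a sum of at most $|A|$ independent signs. Hoeffding's inequality gives $\Pr(\mathcal E)\le e^{8t-\tau}$.

Now fix $X$ for which (11) holds and some $g$ violates (12). With probability at least $(1-C_1t/L)^L\ge e^{-2C_1t}$, the sample $X'$ avoids $\{|g|\ge\rho+2\}$. Given this, $k'(g)$ is binomial with mean at least $L\,\mathrm{er}(g)-C_1t$. A binomial variable reaches the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). In that case $k'-k>2\sqrt{\tau k}+2\tau$, which implies $\mathcal E$. Such samples $X$ therefore have probability at most $2e^{2C_1t}\Pr(\mathcal E)\le2e^{-t}$.

**Step 6: Uniformity in margin, range, and capacity.**

Fix integers $t,\rho\ge1$ and consider the classes $\mathcal G=r\mathcal F$, which increase with $r>0$. Let $T_r$ be the event that $X$ is simple. Let $B_r$ be the event that (11) or (12) fails. For each $r$, either (5) fails and $\Pr(T_r)<e^{-t}$, or (5) holds and $\Pr(B_r)\le5e^{-t}$.

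Both families of events are nested in $r$. A union of nested events indexed by real numbers equals the union of a monotone sequence of them. Therefore

$$\Pr\Big(\bigcup_{r>0}(T_r\cap B_r)\Big)\le6e^{-t}.$$

Sum this over all integers $t\ge t_0=\lceil2\ln(16/\delta)\rceil$ and $\rho\le e^{t/2}$. The total is at most $16e^{-t_0/2}\le\delta$. Assume that none of these events occurs.

Given $f$ and $\gamma\le m=m(f,X)$, write $H=H_{\mathcal F}(\gamma/2,m+3\gamma,X)$. At one training point, the multiples $\lambda f$ with $|\lambda|\le1$ fill the interval $[-m,m]$. Hence $e^H\ge2m/\gamma\ge2$. Choose

$$r=1/\gamma,\qquad\rho=\lceil m/\gamma\rceil,\qquad t=\max\{t_0,\lceil2H\rceil\}.$$

Then $\rho\le e^{t/2}$ and $t\le CL\Delta$. The sample $X$ is simple because $\rho+2\le m/\gamma+3$. So (11) and (12) hold for $g=f/\gamma$, and they give (3) and (4). ■

Compared with (2), Theorem 1 replaces the expected covering number by an observed and range-restricted one. It also removes the term $\log L$ and allows margin errors. The covering radius is $\gamma/2$, whereas (2) corresponds to the radius $\gamma$.

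Neither this radius nor convexity can be relaxed. Let $\mathcal X$ consist of $2L$ equally likely points with label $+1$.

* The convex symmetric class $\{f:|f|\le1,\ \max f-\min f\le1\}$ is covered at radius $1/2+\eta$ by $O(1/\eta)$ constant vectors. Yet it contains the indicator of the training set, which has $m=\gamma=1$ and error at least $1/2$.
* The symmetric but nonconvex class $\{1,-5\}^{\mathcal X}\cup\{-1,5\}^{\mathcal X}$ has $H(1/2,4,X)=\ln2$. It also contains a classifier with $m=\gamma=1$ and error at least $1/2$.

A few outliers do not spoil the bound.

**Corollary 1 (Trimmed Range)** *With probability at least $1-\delta$, the following holds for all $f\in\mathcal F$ and all $0<\gamma\le m$. If $k$ of the values $y_if(x^i)$ lie outside $[\gamma,m]$, then*

$$\mathrm{er}(f)\le\frac CL\big(k+H_{\mathcal F}(\gamma/2,m+3\gamma,X)+\ln(1/\delta)\big).$$

**Proof.** Only $k\le L/4$ matters. A uniformly random subsample $V$ of size $\lceil L/4\rceil$ misses $k$ given positions with probability at least $3^{-k}$. Apply Theorem 1 to $V$ with failure probability $\delta6^{-k}/2$. By Markov's inequality, except for samples $X$ of probability $\delta2^{-k-1}$, the conditional failure probability given $X$ is below $3^{-k}$. Some $V$ then misses the $k$ outliers and satisfies Theorem 1, which gives the bound. The exceptional probabilities sum to at most $\delta$. ■

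## 4 Kernelizing the Bound

### 4.1 A Ratio of Determinants

Let $\mathcal X$ be a separable Hilbert space, let $\mathcal F=\{\langle w,\cdot\rangle:\|w\|\le1\}$, and let $K$ be the Gram matrix of $X$. By (18), Theorem 1 contains the hard margin bound of (Larsen and Schalburg, 2025), with the radius of the training data in place of the radius of the domain.

To exploit the range we define

$$\Phi(K,\gamma,m)=\inf_{s>0}\left[s+\ln\frac{\det\big(I+K/(s\gamma^2)\big)}{\det\big(I+K/(4sm^2)\big)}\right]. \tag{13}$$

Determinants like the numerator are known from the second-order perceptron (Cesa-Bianchi et al., 2005). The denominator is the gain from the range.

Let $\rho=m/\gamma\ge1$, and let $z_j$ be the eigenvalues of $K/(s\gamma^2)$. The logarithm in (13) equals $\sum_j\psi(z_j)$, where

$$\psi(z)=\ln\frac{1+z}{1+z/(4\rho^2)}$$

is increasing and concave. Since $(1+z/(4\rho^2))^2\le1+z$ for $z\le4\rho^2$, we have

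$$\tfrac12\min\{\ln(1+z),\,2\ln(2\rho)\}\le\psi(z)\le\min\{\ln(1+z),\,2\ln(2\rho)\}. \tag{14}$$

So no direction contributes more than $2\ln(2m/\gamma)$, however widely the data are spread along it.

**Theorem 2 (Kernel Range Bound)** *For this class, Theorem 1 holds with*

$$\Delta=\frac{\Phi(K,\gamma,m)+\ln(1/\delta)}{L}.$$

*If a free offset is allowed, it holds with $\ln(2m/\gamma)$ added to $\Phi$.*

**Proof.** Fix $s>0$ and $V\subseteq X$, and put $a=m+3\gamma\le4m$. Let $W$ be spanned by the principal directions of the uncentered data with $z_j>4\rho^2$, and let $d=\dim W$. Split $w=w_1+w_2$ with $w_1\in W$ and $w_2\perp W$.

Apply (17) to the data projected onto $W^\perp$. The outputs of $w_2$ have a $\gamma/4$-cover whose size has logarithm at most

$$\frac s2+\sum_{z_j\le4\rho^2}\ln(1+256z_j).$$

Consider the members of $\mathcal F_a(V)$ that are assigned to one center of this cover. Their $w_1$-outputs on $V$ form a set of diameter at most $2a+\gamma/2\le17m/2$ in a space of dimension at most $d$. By comparing volumes, this set has a $\gamma/4$-cover of size at most $(1+68\rho)^d$. The sums of centers form a $\gamma/2$-cover of $\mathcal F_a(V)$.

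By (14), $H_{\mathcal F}(\gamma/2,a,X)\le C\big(s+\sum_j\psi(z_j)\big)$, and we minimize over $s$. An offset is joined to $w_1$ and raises $d$ by one. ■

### 4.2 Matching Lower Bound

For a summable sequence $\sigma_1\ge\sigma_2\ge\dots\ge0$, let $\mathcal P_\sigma$ be the set of distributions on $\ell_2\times\{\pm1\}$ with $\mathbb E[xx^T]\preceq\operatorname{diag}(\sigma)$. Put $\Phi^*=\Phi(L\operatorname{diag}(\sigma),\gamma,m)$. Call $w$ *admissible* if $\|w\|\le1$ and $\gamma\le y_i\langle w,x^i\rangle\le m$ for all $i$.

**Theorem 3 (Tightness)** *Suppose that $\sigma_4\ge2\gamma^2$ and $1\le m/\gamma\le L/\Phi^*$.*

*(i) For every $P\in\mathcal P_\sigma$, with probability at least $9/10$, every admissible $w$ has error at most $C\Phi^*/L$.*

*(ii) For some $P\in\mathcal P_\sigma$, with probability at least $1/6$, some admissible $w$ has error at least $c\Phi^*/L$ and satisfies $\sum_i\langle w,x^i\rangle^2\le2L\gamma^2$.*

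**Proof.**

Step 1 proves (i). Steps 2 and 3 prove (ii) with orthogonal blocks of points in convex position, as in (Zhivotovskiy and Hanneke, 2018; Kontorovich and Larsen, 2026). We adapt the size and mass of each block to the spectrum and the range. By rescaling, we assume $\gamma=1$ and $m=\rho$.

**Step 1: The upper bound.**

Let $\Sigma=\sum_ix^i(x^i)^T$, which has the same nonzero eigenvalues as $K$. Concavity of $\psi$ gives

$$\operatorname{tr}\psi(\Sigma/s)\le\sum_j\psi(\langle e_j,\Sigma e_j\rangle/s).$$

By Jensen's inequality, the expectation is at most $\sum_j\psi(L\sigma_j/s)$. Hence $\mathbb E\,\Phi(K,1,m)\le\Phi^*$. Since $\Phi$ increases with $m$, (i) follows from Markov's inequality and Theorem 2. The confidence term is absorbed because $C\Phi\ge H\ge\ln2$ whenever an admissible $w$ exists.

**Step 2: The distribution.**

Put $s=\Phi^*/2$ and $z_j=L\sigma_j/s$. By (13), $\sum_j\psi(z_j)\ge s$. The assumptions give $z_4\ge4\rho$, so $\psi(z_1)\le4\psi(z_4)$ by (14). Therefore

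$$s\le\sum_j\psi(z_j)\le15\sum_{b\ge1}\psi(z_{3b+1}).$$

We can thus choose $0\le u_b\le\psi(z_{3b+1})/82$ with $\sum_bu_b=s/1230$. Discard the indices with $u_b=0$. Let $k_b\ge1$ be the integer with $k_b<e^{2u_b}\le k_b+1$. By (14),

$$k_b^5\le2\rho,\qquad 72\,u_bk_b^5\le e^{82u_b}-1\le z_{3b+1},\qquad\sum_bk_b^5u_b\le\frac{L}{1230}. \tag{15}$$

Block $b$ uses the coordinates $3b-1,3b,3b+1$. It consists of the points

$$\xi_{b,j}=\sqrt{24s}\,(k_b^2,\ jk_b,\ j^2),\qquad j=1,\dots,k_b,$$

each with mass $u_b/L$. By (15), the total mass of all blocks is below one. We put the remaining mass on $\sqrt2e_1$. Draw $\xi$ from this distribution, draw an independent random sign $y$, and set $x=y\xi$.

The second moment operator is block diagonal. Block $b$ has trace at most $72sk_b^5u_b/L\le\sigma_{3b+1}$, and the first coordinate contributes at most $2\le\sigma_1$. Hence $P\in\mathcal P_\sigma$.

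**Step 3: The classifier.**

Put $w_1=1/\sqrt2$. On a block with $k=k_b$ points, choose the weights as follows.

* If no point of the block was drawn, use zero weights.
* If all points were drawn, use $(24s)^{-1/2}(k^{-2},0,0)$. All outputs are $1$.
* Otherwise pick a missing index $j_0$ and use $(24s)^{-1/2}\big((2j_0^2-1)/k^2,\,-4j_0/k,\,2\big)$. The output at $\xi_{b,j}$ is $2(j-j_0)^2-1$.

In the last case $k\ge2$, so the outputs at drawn points lie in $[1,2k^2]\subseteq[1,\rho]$ by (15).

Each block that was hit adds at most $1/s$ to $\|w\|^2$. Block $b$ is hit with probability at most $\min\{1,k_bu_b\}\le3u_b$, since $k_b\ge2$ implies $u_b>1/3$. By Markov's inequality, $\|w\|\le1$ except with probability $6/1230$.

The block points contribute at most $4\sum_bk_b^5u_b\le4L/1230$ in expectation to $\sum_i\langle w,x^i\rangle^2$. So this sum is at most $2L$ except with probability $4/1230$.

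Let $Z_b$ count the missing points of block $b$. Then

$$\mathbb EZ_b=k_b(1-u_b/L)^L\ge k_be^{-2u_b}\ge1/2 .$$

Moreover $\mathbb EZ_b^2\le\mathbb EZ_b+(\mathbb EZ_b)^2$, because $(1-2p)^L\le(1-p)^{2L}$ for $0\le p\le1/2$. By the Cauchy-Schwarz inequality, $\Pr\{Z_b>0\}\ge1/3$.

The error of $w$ is at least $\frac1L\sum_bu_b\mathbf 1\{Z_b>0\}$. This variable is at most $\bar e=s/(1230L)$ and has mean at least $\bar e/3$. It is therefore at least $\bar e/6$ with probability at least $1/5$. Since $1/5-10/1230>1/6$, (ii) follows. ■

**Example.** Let $\sigma_j=e^{-j}$, $\gamma=L^{-1/2}$, and $1\le m/\gamma\le\sqrt L$, with $L$ large. The dimension is infinite, and radius-margin bounds are vacuous for data of unit radius. Here $\Phi^*$ has order $\ln L\cdot\ln(2m/\gamma)$. For the upper estimate take $s=1$. For the lower estimate, either $s\ge L$ or the first $\lfloor\frac12\ln L\rfloor$ values $z_j$ are at least $\sqrt L$. The worst admissible classifier thus has error of order

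$$\frac{\ln L\cdot\ln(2m/\gamma)}{L}. \tag{16}$$

The case $m/\gamma=\sqrt L$ shows that a uniform bound in terms of margin and spectrum cannot be below order $\ln^2L/L$. For bounded $m/\gamma$, the range bound gives $\ln L/L$.

The sphered SVM replaces the range by the objective $\sum_i\langle w,x^i\rangle^2$. The classifier in Theorem 3(ii) is within a factor two of the smallest possible value $L\gamma^2$ of this objective. A small objective alone therefore does not secure the gain in (16).

## 5 Conclusion

For every convex symmetric class, a margin bound needs to count only those functions whose empirical range is comparable to that of the classifier. For kernel machines this gives a ratio of Gram determinants, which is optimal up to constants in the regime of Theorem 3. Our constants are large. We do not claim that the square root term in (4) is optimal. On the Euclidean ball, the corresponding term in (Larsen and Schalburg, 2025) can be smaller when margin errors are frequent.

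## A Counting Shattered Sets

The argument below adapts the induction of (Pajor, 1985), which was used for partial labelings in (Alon et al., 2021). A related net theorem for partial labelings is given in (Bourneuf et al., 2025).

Let $\mathcal H$ be a set of labelings of $n$ pairs of positions by $0,1,*$. Let $\operatorname{sh}(\mathcal H)$ be the number of shattered sets, where the empty set counts if $\mathcal H\ne\emptyset$. Independent fair coins send one position of each pair to $S$ and the other to $S'$. Let $Z(\mathcal H)$ be the maximum of $2^{|\{i\in S':h(i)=1\}|}$ over all $h\in\mathcal H$ that equal $0$ on $S$. Put $Z(\mathcal H)=0$ if there is no such $h$.

**Lemma 1** $\mathbb EZ(\mathcal H)\le\operatorname{sh}(\mathcal H)$.

**Proof.** For $n=0$ the two sides agree. For $n\ge1$, let $\{u,v\}$ be the last pair. For $i\in\{u,v\}$, let $\mathcal H_{i,b}$ consist of the labelings with $h(i)=b$, restricted to the other pairs.

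A set shattered by $\mathcal H_{i,0}$ or by $\mathcal H_{i,1}$ is shattered by $\mathcal H$. If both shatter it, then $\mathcal H$ also shatters its union with $\{i\}$. Hence

$$\operatorname{sh}(\mathcal H_{i,0})+\operatorname{sh}(\mathcal H_{i,1})\le\operatorname{sh}(\mathcal H).$$

If $u\in S$ and $v\in S'$, then $Z(\mathcal H)\le Z(\mathcal H_{u,0})+Z(\mathcal H_{v,1})$. Indeed, a maximizing $h$ restricts to a member of $\mathcal H_{u,0}$. If it gains a factor two at $v$, it also restricts to a member of $\mathcal H_{v,1}$. The same holds with $u$ and $v$ exchanged. We average the two cases and apply the induction hypothesis and the displayed inequality. ■

## B Removing the Subsamples

We prove Proposition 1. The comparison of local entropies with differences of global entropies is in the spirit of (Yang and Barron, 1999). Assume $\gamma=1$ and put $a=m+3$, so that $4\le a\le4m$.

Let $V\subseteq X$, and let $A\subseteq\mathcal F_a(V)$ be a largest $1/2$-separated set on $V$. Let $\mathcal K\subseteq\mathcal F_a(V)$ be the convex hull of $A\cup(-A)$. Let $Q\subseteq\mathcal K$ be a largest $4a$-separated set on $X$. With $\kappa=1/(16a)$, consider the $|A||Q|$ functions

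$$(1-\kappa)g+\kappa q\in\mathcal K,\qquad g\in A,\ q\in Q.$$

Two of them with different $g$ have distance at least $(1-\kappa)/2-2a\kappa\ge1/4$ on $V$. Two with the same $g$ have distance at least $4a\kappa=1/4$ on $X$. So they are $1/4$-separated on $X$.

Each of them is within $4a$ on $X$ of a member of $Q$. Thus at least $|A|$ of them are within $4a$ of the same $q_0$. Subtract $q_0$ from these and divide by $16$. The result is a $1/64$-separated subset of $\mathcal F_m(X)$. Hence

$$\mathcal N(1/2,\mathcal F_a(V),V)\le|A|\le\mathcal N(1/128,\mathcal F_m(X),X),$$

which is the first inequality.

For the second, take a largest $1/128$-separated subset of $\mathcal F_m(X)$ and a largest $3m$-separated subset of $\mathcal F$, both on $X$. The midpoints of all pairs with one member from each set are $1/256$-separated and belong to $\mathcal F$. Therefore

$$\mathcal N(1/128,\mathcal F_m(X),X)\cdot\mathcal N(3m,\mathcal F,X)\le\mathcal N(1/512,\mathcal F,X).\qquad■$$

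## C Covering in Feature Space

**Lemma 2** *Let $\mathcal F=\{\langle w,\cdot\rangle:\|w\|\le1\}$. For all $\epsilon,s>0$,*

$$\ln\mathcal M(\epsilon,\mathcal F,X)\le\frac s2+\ln\det\Big(I+\frac{16K}{s\epsilon^2}\Big). \tag{17}$$

*If $\|x^i\|\le R$ for all $i$ and $v=R^2/\epsilon^2>0$, then*

$$\ln\mathcal M(\epsilon,\mathcal F,X)\le7v\ln(2+L/v). \tag{18}$$

Estimate (18) is classical up to the constant (Carl and Pajor, 1988). We derive both estimates by the Gaussian shift argument for the dual Sudakov inequality (Ledoux and Talagrand, 1991).

**Proof.** We work in the span of the data, with a standard Gaussian vector $G$. Let

$$B=\{u:\max_i|\langle u,x^i\rangle|<\epsilon\sqrt s/2\}.$$

For $\epsilon$-separated weights $w$, the sets $\sqrt s\,w+B$ are disjoint. Since $B$ is symmetric, each has Gaussian measure at least $e^{-s/2}\Pr\{G\in B\}$. Hence

$$\ln\mathcal M(\epsilon,\mathcal F,X)\le s/2-\ln\Pr\{G\in B\}.$$

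We also use that a centered Gaussian vector $Z$ satisfies $\Pr\{\max_i|Z_i|<b\}\ge\prod_i\Pr\{|Z_i|<b\}$ (Šidák, 1967).

For (17), the vector with entries $Z_i=4\langle G,x^i\rangle/(\epsilon\sqrt s)$ has covariance $\Gamma=16K/(s\epsilon^2)$. Weighting its law by $e^{-\|Z\|^2/2}\le1$ gives $\det(I+\Gamma)^{-1/2}$ times the centered Gaussian law with covariance $\Gamma'=\Gamma(I+\Gamma)^{-1}\preceq I$. The inequalities of Šidák and Chebyshev give

$$\Pr\{G\in B\}\ge\det(I+\Gamma)^{-1/2}\prod_i\big(1-\Gamma'_{ii}/4\big)\ge\det(I+\Gamma)^{-1/2}e^{-\operatorname{tr}\Gamma'/2}.$$

Since $\operatorname{tr}\Gamma'\le\ln\det(I+\Gamma)$, we obtain (17).

For (18), take $s=8v\ln(2+L/v)$. Each of the $L$ constraints of $B$ fails with probability at most $e^{-s/(8v)}=1/(2+L/v)\le1/2$. Šidák's inequality gives $-\ln\Pr\{G\in B\}\le2v$, and (18) follows. ■
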